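# On the Consistency of Plug-in Estimators of Integral Functionals of a Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the strong consistency theorem of Nadaraya and Sokhadze, in corrected form, for truncated plug-in estimators of integral functionals of a density and its derivatives. Every stochastic estimate comes from one moment inequality, obtained by expanding a power of a sum. The original statement is false as printed, because it omits a bias bound used in its proof. We prove consistency under a weaker bias bound. Without any such bound, we show that consistency is equivalent to the convergence of a nonrandom sequence. Both results need an extra continuity condition in one case: a one-sided kernel with a singular integrand that involves no derivatives. Examples show that neither condition can be dropped.

**2020 Mathematics Subject Classification.** Primary 62G07, 62G20; Secondary 60F15.

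**Key words and phrases.** Plug-in estimator, integral functional, strong consistency, moment inequality, Fisher information.

## 1 Introduction

Let $X,X_1,X_2,\dots$ be independent random variables with density $f$, and write $F=(f,f',\dots,f^{(m)})$. The quantity to be estimated is

$$I(f)=\int_{-\infty}^{\infty}\varphi(x,F(x))\,dx. \tag{1}$$

Its truncated plug-in estimator is

$$I(\widehat f_n,s_n)=\int_{-s_n}^{s_n}\varphi(x,\widehat F_n(x))\,dx, \tag{2}$$

where $\widehat F_n$ has the Rosenblatt–Parzen coordinates

$$\widehat f_n^{(k)}(x)=\frac1{nh_n^{k+1}}\sum_{i=1}^nK^{(k)}\Big(\frac{x-X_i}{h_n}\Big),\qquad k=0,\dots,m. \tag{3}$$

Such estimators go back to Bhattacharya (1967) and Dmitriev and Tarasenko (1973). Their arguments, refined for Fisher information by Cao et al. (2020), rest on uniform error bounds for (3). Mason, Nadaraya and Sokhadze (2010) and Singh and Póczos (2014) analysed plug-in estimators through McDiarmid's inequality.

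Nadaraya and Sokhadze (2014), cited below as NS, allow $\varphi$ to grow polynomially and to be singular where the density vanishes. Their main result, Theorem 3.1, asserts that (2) converges to (1) with probability 1. Their bandwidths are too small for the classical argument, since the uniform bound $(\log n/(nh_n^{2m+2}))^{1/2}$ given by the empirical distribution function diverges. Their proof uses three lemmas, a Sobolev norm estimate, two applications of McDiarmid's inequality and a uniform convergence rate from empirical process theory. We know of no other proof in this generality.

The aim of this note is to replace all of these by one elementary inequality for scalar sums. It also gives a lower bound for $\widehat f_n$, which NS use without proof.

The statement needs a correction. Inequality (16) of NS gives

$$\sup_x\big|E\widehat f_n^{(m)}(x)-f^{(m)}(x)\big|\le Ch_n. \tag{4}$$

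This holds when $f^{(m+1)}$ is bounded, as in Schuster (1969), but it does not follow from the assumptions listed in NS. Under those assumptions alone their theorem is false (Section 5). We prove it for the same integrands, bandwidths and truncation levels under a condition weaker than (4). One-sided kernels need a further condition in one case, Assumption (e) below. Both conditions hold whenever $f^{(m+1)}$ is bounded. All comments on NS refer to the 2014 manuscript.

The Taylor expansion about $E\widehat F_n$ is taken from NS and from Mason, Nadaraya and Sokhadze (2010). The moment inequality is a special case of that of Rosenthal (1970), and its proof and use follow Cantelli's classical proof of the strong law. Bounding a kernel estimator below by a histogram is also a standard device. The contribution here is to show that these tools suffice, and to correct the statement.

## 2 Preliminaries

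Write $y=(y_0,\dots,y_m)$, $\varphi_{(i)}=\partial\varphi/\partial y_i$ and $\varphi_{(ij)}=\partial^2\varphi/\partial y_i\partial y_j$. Put $f_n=E\widehat f_n$ and $F_n=E\widehat F_n$. The integrals $I(f_n,s_n)$ and $I(f,s_n)$ are defined by (2), with $F_n$ and $F$ in place of $\widehat F_n$.

**Assumption (φ1).** On an open set $D_\varphi$, the functions $\varphi$, $\varphi_{(i)}$ and $\varphi_{(ij)}$ exist and are continuous.

As is tacit in NS, $\varphi$ must be defined where it is evaluated. That is, almost surely for large $n$, $D_\varphi$ contains $(x,y)$ whenever $|x|\le s_n$ and $y$ lies on the segment from $F_n(x)$ to $F(x)$ or to $\widehat F_n(x)$. In the singular case $\theta<0$ defined below, points with $y_0=0$ are exempt.

**Assumption (φ2).** On $D_\varphi$,

$$|\varphi_{(i)}|\le C_\varphi|x|^{\alpha_i}\prod_{k=0}^m|y_k|^{\alpha_{ki}},\qquad |\varphi_{(ij)}|\le C_\varphi|x|^{\beta_{ij}}\prod_{k=0}^m|y_k|^{\beta_{kij}},$$

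where $\alpha_{0i},\beta_{0ij}$ are real and the other exponents are nonnegative.

**Assumption (φ3).** The integral (1) converges.

As in NS, set

$$\tau=\max_i\{1+\alpha_i+|\alpha_{0i}|\},\qquad \rho=\max_{i,j}\{\tau,\ \beta_{ij}+|\beta_{0ij}|\},\qquad \theta=\min_{i,j}\{\alpha_i,\alpha_{0i},\beta_{ij},\beta_{0ij}\}.$$

Thus $1\le\tau\le\rho$.

**Assumptions (f1), (f2).** The functions $f,\dots,f^{(m)}$ are continuous and bounded.

**Assumption (f4)** (required only if $\theta<0$). A strictly increasing function $H$ with $H(x)\ge x$ satisfies $f(t)\ge1/H(x)$ for $|t|\le x$.

**Assumption (k).** $K$ is a probability density of class $C^m$ with support in $[-\kappa,\kappa]$. This combines (k1)–(k4) of NS.

**Assumption (B).** The positive numbers $h_n$ tend to $0$, and $\log n/(nh_n^{2m+1+\delta})\to0$ for every $0\le\delta<1$.

The remaining hypotheses of NS are not needed. They are their (f3), integrability of the derivatives; their (h), monotonicity of $h_n$ and $h_n\ge c\log n/n$; and their (A), $\log n/(nh_n^{2m+2})\to\infty$.

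The next assumption does not appear in NS. Let $\omega$ be the modulus of continuity of $f^{(m)}$.

**Assumption (e).** If $m=0$, $\theta<0$ and $K$ vanishes on one side of the origin, then $\omega(t)=o(t^{1/(1+\rho)})$ as $t\to0$. In all other cases nothing is assumed.

The truncation level is that of NS:

$$T_n=h_n^{-1/(1+\rho)},\qquad s_n=\begin{cases}T_n,&\theta\ge0,\\ H^{-1}(T_n),&\theta<0.\end{cases} \tag{5}$$

From now on $n$ is large, and we write $h,s,T$ for $h_n,s_n,T_n$. Then $s\to\infty$ and $s\le T$. If $\theta<0$, also $f\ge1/T$ on $[-s,s]$. Constants $C$ may depend on a moment order $p$, but not on $n$ or $x$.

We use (φ2) only through the following consequence. Fix $c>0$. For some $q\ge1$,

$$|\varphi_{(i)}(x,y)|\le CT^{\tau-1}(1+|y|)^q,\qquad |\varphi_{(ij)}(x,y)|\le CT^{\rho}(1+|y|)^q \tag{6}$$

at all points of $D_\varphi$ with $|x|\le s$ and, if $\theta<0$, $y_0\ge c/T$.

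Integration by parts gives

$$F_n(x)=\int K(u)F(x-hu)\,du, \tag{7}$$

so $|F_n|\le C$. Finally, let $P$ be the law of $X$, let $P_n$ be the empirical law, and put $\|Z\|_p=(E|Z|^p)^{1/p}$.

## 3 Results

**Lemma 3.1.** *Let $g$ be a Borel function with $|g|\le b$ and $P\{g\ne0\}\le v$, where $v\ge1/n$. Then for every $p\ge1$,*

$$\|(P_n-P)g\|_p\le C_p\,b\sqrt{v/n},$$

*where $C_p$ depends only on $p$.*

**Theorem 3.1.** *Assume* (φ1)–(φ3), (f1), (f2), (k), (B), (e) *and, if $\theta<0$,* (f4). *Let $s_n$ be given by* (5). *Then, with probability* 1, *the estimator is defined for all large $n$ and*

$$I(\widehat f_n,s_n)-I(f_n,s_n)\to0. \tag{8}$$

*Hence $I(\widehat f_n,s_n)\to I(f)$ with probability* 1 *if and only if $I(f_n,s_n)\to I(f)$. This is so whenever*

$$\sup_{|x|\le s_n}\big|f_n^{(m)}(x)-f^{(m)}(x)\big|=o\big(h_n^{\tau/(1+\rho)}\big). \tag{9}$$

**Remark 3.1.** Since $\tau<1+\rho$, the bound (4) used by NS implies (9). By (7), the single condition

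$$\omega(t)=o\big(t^{\tau/(1+\rho)}\big) \tag{10}$$

implies both (9) and (e). In particular, the conclusion of NS holds for all their kernels, and for both signs of $\theta$, if $f^{(m)}$ is Lipschitz. Example (i) shows that $o$ cannot in general be replaced by $O$ in (9) or (10).

## 4 Proofs

*Proof of Lemma 3.1.* We may take $b=1/2$ and $p=2r$ with $r$ an integer. The variables $\xi_i=g(X_i)-Pg$ are centred and bounded by 1, so $E|\xi_i|^k\le E\xi_i^2\le v$ for $k\ge2$.

Expand $(\sum\xi_i)^{2r}$. A product in which some index occurs exactly once has mean zero. Any other product has $j\le r$ distinct indices and mean at most $v^j$. For each $j$ there are at most $r^{2r}n^j$ such products. Since $nv\ge1$,

$$E\Big(\sum_{i=1}^n\xi_i\Big)^{2r}\le r^{2r}\sum_{j=1}^r(nv)^j\le r^{2r+1}(nv)^r.\qquad\square$$

*Proof of Theorem 3.1.* Put

$$\eta=\frac{T^\rho}{nh^{2m+1}}=\frac1{nh^{2m+1+\rho/(1+\rho)}}.$$

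Fix $\delta$ with $\rho/(1+\rho)<\delta<1$. By (B), $1/h\le n^{1/(2m+1+\delta)}$, so $\eta\le n^{-\gamma}$ for some $\gamma>0$. Therefore

$$E|Z_n|^p\le Cn\,\eta^{p/2}\ \text{ for every }p\ge1\quad\Longrightarrow\quad Z_n\to0\ \text{ a.s.}, \tag{11}$$

because the bound is summable when $p>4/\gamma$. Note also that $T/(nh)\le\eta$.

**Step 1. Positivity (only for $\theta<0$).** There are constants $a,\ell>0$ such that every $x\in[-s,s]$ has an interval $W_x$ of length $2\ell h$ with

$$K\Big(\frac{x-t}h\Big)\ge a\quad\text{and}\quad f(t)\ge\frac1{2T}\qquad\text{for }t\in W_x.$$

Indeed, take $W_x=x-hA$, where $A$ is an interval of length $2\ell$ on which $K\ge a$. If $K$ has mass on both sides of $0$, choose $A$ on the same side as $x$, so that $W_x\subset[-s,s]$. Otherwise either $m\ge1$ or (e) applies, and in both cases $f$ varies by $o(1/T)$ over distances at most $\kappa h$.

Cut the line into cells of length $\ell h$, and keep the cells $J$ with $P(J)\ge\ell h/(2T)$. Each $W_x$ contains one. These cells satisfy $1/(nP(J))\le C\eta\le1$, so there are at most $n$ of them. The lemma, with $g=\mathbf 1_J$ and $v=P(J)$, gives

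$$E\max_J\Big|\frac{P_n(J)}{P(J)}-1\Big|^p\le Cn\,\eta^{p/2}.$$

By (11), almost surely for large $n$, all of them have $P_n(J)\ge P(J)/2$. Taking $J\subset W_x$, we obtain for all $|x|\le s$

$$f_n(x)\ge\frac{aP(J)}h\ge\frac{a\ell}{2T},\qquad \widehat f_n(x)\ge\frac{aP_n(J)}h\ge\frac{a\ell}{4T}.$$

Thus (6) applies on the segments from $F_n(x)$ to $F(x)$ and to $\widehat F_n(x)$.

**Step 2. The random error.** Let $\Delta=\widehat F_n-F_n$. By Taylor's formula and (6), almost surely for large $n$,

$$|I(\widehat f_n,s)-I(f_n,s)|\le|S_n|+CT^\rho Q_n,$$

where

$$S_n=\int_{-s}^s\nabla_y\varphi(x,F_n(x))\cdot\Delta(x)\,dx,\qquad Q_n=\int_{-s}^s|\Delta(x)|^2(1+|\Delta(x)|)^q\,dx.$$

We have $S_n=(P_n-P)g$ for the nonrandom function

$$g(t)=\sum_{k=0}^m\frac1{h^{k+1}}\int_{-s}^s\varphi_{(k)}(x,F_n(x))\,K^{(k)}\Big(\frac{x-t}h\Big)dx.$$

By (6), $|g|\le CT^{\rho-1}h^{-m}$. The lemma with $v=1$ gives

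$$\|S_n\|_p^2\le\frac{CT^{2\rho-2}}{nh^{2m}}=\frac{C\eta}{T^{3}}\le C\eta.$$

For $Q_n$, put $v(x)=P([x-\kappa h,x+\kappa h])+1/n$. Since $f$ is a bounded density and $1/n\le s/n\le h$, we have both $v(x)\le Ch$ and $\int_{-s}^sv(x)\,dx\le Ch$. The lemma, applied to each coordinate of $\Delta(x)$ with $b=Ch^{-m-1}$, gives

$$\|\Delta(x)\|_p^2\le\frac{Cv(x)}{nh^{2m+2}}\le C\eta\le C.$$

By the Minkowski and Cauchy–Schwarz inequalities,

$$\|Q_n\|_p\le\int_{-s}^s\|\Delta(x)\|_{4p}^2\,\big(1+\|\Delta(x)\|_{2pq}\big)^q\,dx\le\frac{C}{nh^{2m+2}}\int_{-s}^sv(x)\,dx\le\frac C{nh^{2m+1}}. \tag{12}$$

Hence $\|T^\rho Q_n\|_p\le C\eta$. Now (11) applies to $S_n$ and to $T^\rho Q_n$, which proves (8).

**Step 3. The bias.** Assume (9). For $k<m$, (7) and (f2) give $|f_n^{(k)}-f^{(k)}|\le Ch$. Hence $|F_n-F|=o(T^{-\tau})$ uniformly on $[-s,s]$. By the mean value theorem and (6),

$$|I(f_n,s)-I(f,s)|\le2s\cdot CT^{\tau-1}\cdot o(T^{-\tau})\to0.$$

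Finally, $I(f,s)\to I(f)$ by (φ3). $\square$

## 5 Some Examples

These examples are not used in the proof. They show why the statement takes the form it does.

### (i) A bias condition is needed

Fix any $m\ge0$, a number $\alpha>0$ and a kernel satisfying (k) with $K(0)>0$. Let $h_n=n^{-1/(2m+2)}$, which meets all the bandwidth conditions of NS.

We take $\varphi(x,y)=w(x)y_m$ with $w$ smooth and $|w(x)|\le C|x|^\alpha$. Then (φ2) holds with $\tau=\rho=1+\alpha$ and $\theta=0$. Since $\varphi_{(ij)}=0$, we may instead declare $\beta_{0ij}=-1$. This gives $\theta<0$ with the same $\tau$ and $\rho$, and we then take $H(x)=4e^{x^2}$. In either case $s_n$ is now fixed.

Let $\psi$ be smooth, positive on $(0,1)$ and zero elsewhere. The function $K*\psi$ vanishes to the left of $-\kappa$ and is positive at $0$. Its $m$th derivative therefore does not vanish identically on $(-\kappa,0)$. Choose a smooth $\chi$ with compact support in $(-\kappa,0)$ and

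$$\int\chi\,(K*\psi)^{(m)}=1.$$

Let $d>0$ be the distance from the support of $\chi$ to $0$, and put $L=2\kappa+2$. Choose $n_j$ so that $a_j=s_{n_j}$ and $b_j=h_{n_j}$ satisfy

$$a_1\ge4L,\qquad a_{j+1}\ge4a_j,\qquad \kappa b_{j+1}<db_j.$$

In the block $[a_j/2,a_j]$ place $N_j\ge a_j/(4Lb_j)$ disjoint intervals $z_{ji}+b_j[-\kappa,\kappa+1]$. Define

$$u(x)=\sum_{j,i}a_j^{-\tau}b_j^m\,\psi\Big(\frac{x-z_{ji}}{b_j}\Big),\qquad w(x)=\sum_{j,i}a_j^\alpha\,\chi\Big(\frac{x-z_{ji}}{b_j}\Big).$$

The functions $u,\dots,u^{(m)}$ are $O(a_j^{-\tau})$ on block $j$, so they are bounded and integrable. Let $f=\phi+cu$, where $\phi(x)=e^{-x^2}/(2\sqrt\pi)$ and $c>0$ makes $f$ a density. Since $wu^{(m)}\equiv0$, the integral $I(f)=\int w\phi^{(m)}$ converges absolutely. All the hypotheses of NS hold, and $f\in C^\infty$.

By dominated convergence, the contribution of $\phi$ to $I(f_n,s_n)$ tends to $I(f)$. Consider the contribution of $cu$ at $n=n_j$. Later blocks lie outside the range of integration. Earlier blocks give zero, since there the supports of $u$ and $w$ are more than $\kappa b_j$ apart. Each interval in block $j$ gives $ca_j^{\alpha-\tau}b_j=cb_j/a_j$. Hence

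$$\liminf_{j\to\infty}I(f_{n_j},s_{n_j})\ge I(f)+\frac c{4L}.$$

By (8), with probability 1 the estimator does not converge to $I(f)$.

When $\theta=0$, we have $a_j^{-\tau}=b_j^{\tau/(1+\rho)}$. The disjoint bumps forming $u^{(m)}$ then have a common Hölder constant of order $\tau/(1+\rho)$. So (9) and (10) hold with $O$ in place of $o$.

### (ii) Assumption (e) cannot be dropped from (8)

Let $m=0$ and $h_n=n^{-1/2}$, and let $K$ be supported in $[1,2]$. For a rapidly increasing sequence $n_j$ with $n_1$ large, let $f$ be the even, piecewise linear density with nodes

$$f(j)=n_j^{-1/8},\qquad f(j+h_{n_j}/2)=2^{-j}n_j^{-3},\qquad j\ge1,$$

and with $f(0)$ fixed by normalization. It decreases strictly on $[0,\infty)$.

Take $H=1/f$ and $\varphi(x,y_0)=f(x)^2/y_0$ for $y_0>0$. The hypotheses of NS hold, with $\rho=3$, $I(f)=1$ and $s_{n_j}=j$. The mass of $f$ to the left of $-j-h_{n_j}/2$ is at most $n_j^{-3}$. By the Borel–Cantelli lemma, almost surely for large $j$, none of the first $n_j$ observations lies there. Then $\widehat f_{n_j}$ vanishes on $[-j,-j+h_{n_j}/2]$, and the estimator has no finite value.

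### (iii) Fisher information needs no correction

Let $m=1$ and $\varphi=y_1^{2k}/y_0$, with $k$ a positive integer. Then $\theta<0$ and $\rho=3$. This integrand is nonnegative and convex on $y_0>0$, so (7) and Jensen's inequality give $I(f_n,s_n)\le I(f)$. Since $F_n\to F$ pointwise, Fatou's lemma gives $\liminf I(f_n,s_n)\ge I(f)$.

By Theorem 3.1, the estimator is strongly consistent under the hypotheses of NS alone, without (4) or (9).

### (iv) The central limit theorem

NS also assert, as their Theorem 3.2, that $\sqrt n\{I(\widehat f_n,s_n)-I(f_n)\}$ has a centred normal limit. We do not reprove this, because it fails even for smooth compactly supported $f$.

Take such an $f$, with $m=0$, $\varphi=y_0^2$ and $h_n=n^{-1/2}$. For large $n$ the statistic equals $\sqrt n\,(S_n+\int\Delta^2)$. It is bounded in $L^2$, by (12) and because the function $g$ of Step 2 is now uniformly bounded. Its mean is

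$$\int K^2-n^{-1/2}\int f_n^2\longrightarrow\int K^2>0.$$

By uniform integrability, no limit law is centred.

## References

[1] Bhattacharya, P. K. (1967). Estimation of a probability density function and its derivatives. *Sankhyā Ser. A* **29**, 373–382.

[2] Dmitriev, Yu. G., Tarasenko, F. P. (1973). On the estimation of functionals of the probability density and its derivatives. *Theory Probab. Appl.* **18**, 628–633.

[3] Cao, W., Dytso, A., Fauß, M., Poor, H. V., Feng, G. (2020). Nonparametric estimation of the Fisher information and its applications. arXiv:2005.03622.

[4] Mason, D. M., Nadaraya, E., Sokhadze, G. (2010). Integral functionals of the density. *Inst. Math. Stat. Collect.* **7**, 153–168.

[5] Singh, S., Póczos, B. (2014). Exponential concentration of a density functional estimator. *Advances in Neural Information Processing Systems* **27**; arXiv:1603.08584.

[6] Nadaraya, E., Sokhadze, G. (2014). On integral functionals of a density. Manuscript LSTA-2014-0585, submitted to *Communications in Statistics – Theory and Methods*.

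[7] Schuster, E. F. (1969). Estimation of a probability density function and its derivatives. *Ann. Math. Statist.* **40**, 1187–1195.

[8] Rosenthal, H. P. (1970). On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables. *Israel J. Math.* **8**, 273–303.
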